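# Private Decentralized Preconditioning without Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy noise can be much smaller when it is shaped to the geometry of the gradients, but this geometry is itself private. We determine how well it can be exploited without side information, on worst-case data. Each of $n$ clients holds gradients in the unit ball of $\mathbb R^d$. They lie in an unknown, client-specific, origin-centered ellipsoid, whose squared semi-axes sum to at most $r\in[1,d]$ on average over clients. The whole transcript must be $(\epsilon,\delta)$-differentially private for each record, with $\epsilon\le1$. With known ellipsoids, the gradient sum can be estimated with Euclidean error $\tilde O(\sqrt{nr}/\epsilon)$. With unknown ellipsoids, we show that the optimal error is, up to logarithmic factors,

$$\epsilon^{-1}\min\{\sqrt{nd},\,(n^2dr)^{1/3}\}$$

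in general, and $\epsilon^{-1}\min\{\sqrt{nd},\,n^{3/4}\sqrt r\}$ when they are axis-aligned. The lower bounds allow arbitrary interaction. They require $d$ above an absolute constant, $\delta\le\epsilon/d^2$, and room for $d/\epsilon$ records per client. The general rate is attained by shaping the noise with a preconditioner that never leaves the client.

## 1 Introduction

Gradients in machine learning are often large in only a few directions. Isotropic privacy noise ignores this, and its norm grows as $\sqrt d$. If an ellipsoid containing the gradients is known, one can precondition by it and pay only for its size. Private adaptive optimizers therefore rely on public side information [2, 3, 4], or first publish a noisy preconditioner [5].

Both options are inconvenient in decentralized meta-learning, where every client has its own task and its own geometry. Yang and Kwok [1] suggest a third in their LoDMeta algorithm. Each client computes a preconditioner from its raw gradients, applies it to the noisy update, and never transmits it.

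Withholding a preconditioner does not by itself hide it, because it sets the covariance of the transmitted noise. Enlarging the noise does not reduce the ratio between the covariances on two neighboring data sets, and the analysis in [1] does not account for this. Their proposal nevertheless raises a basic question: *how much of the benefit of side information can clients recover from their own private data?*

We answer this question for gradient aggregation, without distributional assumptions. Table 1 summarizes the rates.

**Table 1:** Error of the gradient sum, multiplied by $\epsilon$, omitting logarithmic factors. The lower bounds hold under the conditions stated in the theorems. For $\rho$-zero-concentrated differential privacy (zCDP), read $\sqrt\rho$ for $\epsilon$.

| Ellipsoids | Protocols | Error | Source |
|---|---|---|---|
| Known | Gaussian mechanism | $\sqrt{nr}$ | standard |
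| Unknown, general | all $(\epsilon,\delta)$-private | $\min\{\sqrt{nd},(n^2dr)^{1/3}\}$ | Theorems 4.2, 4.3 |
| Unknown, general | all $\rho$-zCDP, $n\rho\le d/4$ | $\sqrt{nd}$ | Proposition 4.4 |
| Unknown, axis-aligned | all $(\epsilon,\delta)$-private | $\min\{\sqrt{nd},n^{3/4}\sqrt r\}$ | Theorem 4.5 |

The main results are the following.

- We construct a local preconditioner that is stable on every data set, so it can shape the noise without being released. For one data holder and $r=O(1)$, the dimension dependence improves from $\sqrt d$ to $d^{1/3}$, however many records there are. To our knowledge, no polynomial improvement on $\sqrt d$ was known for this class of data.
- For small $\delta$, we prove a lower bound that matches within one logarithmic factor, for all $n$ and $r$. Thus unknown full-matrix geometry helps, up to logarithms, exactly when $nr^2<d$.
- We also determine the rate for diagonal geometry, which is the kind Adam uses. Here the cost of missing side information is at most $n^{1/4}$ times logarithmic factors.
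- We obtain a private random-walk method for smooth non-convex objectives that transmits one model-sized vector per hop.

## 2 Related works

### 2.1 Private Adaptive and Decentralized Optimization

The methods in [2, 3, 4] obtain their geometry from public data or prior knowledge, while [5] builds it from earlier noisy gradients. Our trust model is the inter-silo record-level model [6], in which a client trusts nobody else. Compared with the network privacy used in [1], it has a stronger observer, who sees all messages. It also has a smaller protected unit, namely one record rather than one client.

### 2.2 Private Estimation with Unknown Geometry

Noise adapted to a *known* data domain is well understood [7, 8, 9]. Distribution-free methods can adapt to the radius or diameter of the data, but keep a factor $\sqrt d$ [10, 11]. Private subspace estimation avoids this factor under a large singular-value gap [12, 13].

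Shaping noise by an unreleased covariance is due to Brown et al. [14], with efficient versions in [15, 16]. Their accuracy guarantees concern well-concentrated distributions, with a sample size at least of order $d$.

The closest works are by Dagan et al. [17] and Gaucher et al. [18]. The former estimate anisotropic sub-Gaussian means. The latter show that an unknown covariance can force a dimension-dependent error, and our one-client hard instance is in the same spirit. Both consider i.i.d. samples held by one curator. In our setting, any small group of records may have its own geometry, and discarding it creates bias. Our ellipsoids are also centered at the origin, like Adam's second moments, so Theorem 4.5 does not conflict with the diagonal lower bound of [18].

We borrow several tools. The geodesic convexity of our loss and penalty is known from regularized scatter estimation [19, 20]. Stabilizing an estimator by a strongly convex potential is used in [21], and sensitivity on the positive definite cone is studied in [22]. The lower bounds combine fingerprinting [23, 24] with the van Trees inequality, following [25]. The exponent $n^{3/4}$ already appears for locally private histograms [26].

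## 3 Proposed Method

### 3.1 Problem Formulation

Client $i\in\{1,\dots,n\}$ holds a multiset $X_i$ of at most $N$ vectors in the Euclidean unit ball of $\mathbb R^d$, one per record. The goal is to estimate $S=\sum_i\sum_{x\in X_i}x$. The *error* of an estimate $\hat S$ is $(\mathbb E\|\hat S-S\|^2)^{1/2}$.

A protocol is a finite sequence of messages. The next speaker is determined by the previous messages and public randomness, such as the route of a random walk. A message may also depend on the speaker's data and independent private randomness. The transcript $\Pi$ contains all messages and the public randomness, and $\hat S$ is a function of $\Pi$.

Two inputs are neighbors if they differ by adding or removing one vector at one client. A protocol is $(\epsilon,\delta)$-private if

$$\Pr(\Pi\in E)\le e^\epsilon\Pr(\Pi'\in E)+\delta$$

for all neighboring inputs and all events $E$. It is $\rho$-zCDP [27] if instead the Rényi divergences satisfy $D_\alpha(\Pi\|\Pi')\le\rho\alpha$ for all $\alpha>1$. The case $n=1$ is the usual central model.

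We measure geometry by

$$\gamma(X)=\inf\{\|A\|_F:\text{ every }x\in X\text{ equals }Au\text{ for some }\|u\|\le1\}.$$

Define $\gamma_{\rm diag}$ in the same way with diagonal $A$. For $1\le r\le d$, let

$$\mathcal F(r)=\Big\{(X_i):\tfrac1n\textstyle\sum_i\gamma(X_i)^2\le r\Big\},\qquad \mathcal D(r)=\Big\{(X_i):\tfrac1n\sum_i\gamma_{\rm diag}(X_i)^2\le r\Big\}.$$

If client $i$ is given its matrix $A_i$ as side information, it can add Gaussian noise with covariance proportional to $A_iA_i^\top$. The error is then $O(\sqrt{nr\ln(1/\delta)}/\epsilon)$. Our protocols are not given these matrices.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\Lambda=\ln(2d/\delta)$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

### 3.2 A Stable Local Preconditioner

Zero vectors are ignored. For $M\succ0$, let $s_x(M)=\ln(x^\top M^{-1}x)$. This is positive when $x$ lies outside the ellipsoid of $M$. Define a loss $\psi$ and a weight $\omega$ by

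$$\psi(0)=0,\qquad\psi'(s)=\min\{2,\max\{s,0\}\},\qquad\omega(s)=\min\{1,\max\{2-s,0\}\}.$$

For a floor $\tau>0$ and a parameter $\eta>0$, a client with data $X$ minimizes

$$\Phi_X(M)=\frac12\|\ln(M/\tau)\|_F^2+\eta\sum_{x\in X}\psi(s_x(M)).\tag{1}$$

Write $M_\tau$ for the minimizer and $V_\tau$ for the minimum. Let

$$W_\tau=\sum_{x\in X}\omega(s_x(M_\tau))\,x.$$

The first term of (1) keeps $M_\tau$ stable. The harder task is to keep $W_\tau$ stable, since one new record can change many weights at once. For this reason, $\omega$ varies only where $\psi$ has both curvature and positive slope. The curvature bounds the total squared change in the weights. The slope prevents the affected vectors from pointing in a common direction after preconditioning.

**Algorithm 1: Private local sum.** Input: $X,n,\epsilon,\delta$.

1. Set $\eta=c_0\epsilon/\Lambda$ for a sufficiently small $c_0$, and $J=\max\{0,\lfloor\frac13\log_2(d/n)\rfloor\}$.
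2. For $\tau\in\{1,2^{-1},\dots,2^{-J}\}$, solve (1) and set $Q_\tau=\sqrt n\,V_\tau+\sqrt{\tau d}$.
3. Draw $\tau$ with probability proportional to $\exp\big(-\epsilon Q_\tau/(8\eta(J+1)\sqrt n)\big)$.
4. Return $Y=W_\tau+\eta^{-1}M_\tau^{1/2}Z$, where $Z\sim\mathcal N(0,I_d)$.

Each client runs Algorithm 1 independently, and $\hat S=\sum_iY_i$. The algorithm needs neither $r$ nor $N$.

### 3.3 Training along a Random Walk

Consider

$$\mathcal L(w)=h(w)+\frac1{nN}\sum_{i=1}^n\sum_{\xi\in D_i}f(w;\xi),$$

where $h$ is a public regularizer and $D_i$ contains the records of client $i$. In meta-learning, a record is a support/query episode, and $f$ is the query loss after adaptation from $w$. A token follows any irreducible Markov chain that is independent of the data.

**Algorithm 2: Random-walk training.** Input: $w_0$, $T$, and a smoothness parameter $\beta$. For $t=0,\dots,T-1$:

1. The token carries $w_t$ until every client has stored it.
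2. Client $i$ clips the vectors $\nabla f(w_t;\xi)$ to the unit ball. It runs Algorithm 1 on them, with parameters $\epsilon/(4\sqrt{T\ln(2/\delta)})$ and $\delta/(2T)$, to obtain $Y_i$.
3. The token again visits every client. At its first visit, client $i$ subtracts $Y_i/(\beta nN)$ from the carried vector. The final vector is $w_{t+1}$.

Apart from counters, the token carries one vector. A round costs two covers of the network.

## 4 Theoretical Analysis

All proofs are in Appendix C. Define

$$R_{\rm full}=\min\{\sqrt{nd},(n^2dr)^{1/3}\},\qquad R_{\rm diag}=\min\{\sqrt{nd},n^{3/4}\sqrt r\}.$$

### 4.1 Privacy and Error of the Local Preconditioner

Let $\operatorname{dist}(M,M')=\|\ln(M^{-1/2}M'M^{-1/2})\|_F$. The following proposition is the main tool.

**Proposition 4.1.** *Let $0<\tau\le1$ and $0<\eta\le1/4$. For every finite multiset $X$ in the unit ball, (1) has a unique minimizer. Dropping the subscript $\tau$:*

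*(i) We have*

$$V\le\frac{\gamma(X)^2}{2\tau},\qquad\Big\|W-\sum_{x\in X}x\Big\|\le\frac V\eta,\qquad\operatorname{tr}M\le\tau d+\sqrt{2dV}.$$

*(ii) If $M',V',W'$ result from adding one vector of the unit ball to $X$, then*

$$\operatorname{dist}(M,M')\le2\eta,\qquad\|M^{-1/2}(W'-W)\|\le4+5\sqrt{\ln(d/\tau)},\qquad0\le V'-V\le2\eta\ln(1/\tau).$$

**Theorem 4.2.** *The protocol of Section 3.2 is $(\epsilon,\delta)$-private on all inputs. For every $r\in[1,d]$ and every input in $\mathcal F(r)$, its error is at most $C\Lambda R_{\rm full}/\epsilon$.*

The exponent comes from a trade-off. In units of $1/\eta$, the floor contributes noise $\sqrt{n\tau d}$. Each client discards weight of order $r/\tau$, and the resulting biases may add up to $nr/\tau$. Balancing these terms gives $(n^2dr)^{1/3}$.

### 4.2 Lower Bounds

**Theorem 4.3.** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$, $r\in[1,d]$, $\delta\le\epsilon/d^2$ and $N\ge d/\epsilon$. Every $(\epsilon,\delta)$-private protocol has error at least $cR_{\rm full}/\epsilon$ on some input in $\mathcal F(r)$.*

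Under these conditions, no amount of interaction improves on Algorithm 1 by more than $O(\Lambda)$ in the worst case.

A natural alternative is to compose Gaussian mechanisms whose clipping regions and noise covariances are computed from earlier messages. Such protocols are zCDP. The information bound of [27] shows that they gain nothing from unknown full-matrix geometry, relative to their zCDP budget.

**Proposition 4.4.** *If $n\rho\le d/4$ and $N\ge\sqrt{d/\rho}$, every $\rho$-zCDP protocol has error at least $\sqrt{nd/(32\rho)}$ on some input in $\mathcal F(1)$.*

### 4.3 Diagonal Geometry

Diagonal geometry can be exploited by ordinary Gaussian mechanisms. Let $L=\lceil\log_2(2nNd)\rceil$.

**Theorem 4.5.** *(i) For $0<\rho\le1$, Algorithm 3 in Appendix B is $\rho$-zCDP. For every $r\in[1,d]$, its error on $\mathcal D(r)$ is at most $CL^4n^{3/4}\sqrt{r/\rho}$.*

*(ii) Under the conditions of Theorem 4.3, every $(\epsilon,\delta)$-private protocol has error at least $cR_{\rm diag}/\epsilon$ on some input in $\mathcal D(r)$.*

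A $\rho$-zCDP protocol is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private [27]. Take $\rho=\epsilon^2/(16\Lambda)$. For a given $r$, the better of Algorithm 3 and isotropic noise then has error $O(L^4\sqrt\Lambda R_{\rm diag}/\epsilon)$, which matches (ii) up to logarithms.

### 4.4 Analysis on Convergence Rate

**Corollary 4.6.** *Algorithm 2 is $(\epsilon,\delta)$-private. Suppose that $\mathcal L$ is $\beta$-smooth and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$. Suppose also that, at every $w$, the record gradients have norm at most one and form an input in $\mathcal F(r)$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\frac{2\beta\Delta}T+\mathcal E,\qquad\mathcal E=\frac{CT\ln^3(4dT/\delta)\,R_{\rm full}^2}{\epsilon^2n^2N^2}.$$

*If $\mathcal L$ is also $\mu$-strongly convex, then $\mathbb E\mathcal L(w_T)-\min\mathcal L\le e^{-\mu T/\beta}\Delta+\mathcal E/(2\mu)$.*

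The ellipsoids may change with both the client and the iterate.

For $\beta=\mu=1$, a logarithmic $T$ gives excess loss $\tilde O(R_{\rm full}^2/(\epsilon nN)^2)$. This is optimal up to logarithms under the conditions of Theorem 4.3. Indeed, for $h(w)=\|w\|^2/2$ and $f(w;\xi)=-\langle\xi,w\rangle$, the excess loss equals $\frac12\|w-S/(nN)\|^2$.

## 5 Conclusion

We characterized, up to logarithmic factors and for small $\delta$, the error of record-level private gradient aggregation when each client's ellipsoid is unknown. A preconditioner kept on the client attains the optimal full-matrix rate once it is made stable. It recovers only part of the value of side information in general. For diagonal geometry, the remaining cost depends on the dimension only logarithmically.

## A Possible Limitations

We assume exact arithmetic and exact minimization of (1), and report no experiments. The lower bounds concern an observer of the whole transcript, so they do not cover secure aggregation or hidden links. Proposition 4.4 does not exclude publishing a preconditioner by a method that is not zCDP. We do not claim that the non-convex rate in Corollary 4.6, or the number of hops, is optimal.

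## B Algorithms

**Algorithm 3: Aggregation with diagonal geometry.** Set $\sigma^2=C_1L^3/\rho$ and $h_s=C_2\sigma\sqrt{sL}$, where $C_1,C_2\ge1$ are sufficiently large.

Round the positive and negative parts of every vector down to multiples of $2^{-L}$. Expand them in binary, with digits of value $2^{-p}$ for $p=0,\dots,L$. For each sign and each $p$, a record is now a subset of $\{1,\dots,d\}$. Estimate the sum of their indicator vectors as follows, and recombine the estimates with coefficients $\pm2^{-p}$.

Each record keeps a *remainder*, initially its whole set. Run phases $s=2^L,2^{L-1},\dots,1$. In phase $s$, a record is *active* while the size of its remainder lies in $(s/2,s]$. Let $v_i$ be the current sum of the indicators of the active remainders at client $i$.

1. For $t=2^Lh_s,2^{L-1}h_s,\dots,h_s$, each client $i$ does the following.
   - It computes $v_i+\mathcal N(0,s\sigma^2I)$, and lets $F$ be the set of coordinates with value at least $t$.
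   - It computes $v_i+\mathcal N(0,s\sigma^2I)$ with fresh noise, and adds the restriction to $F$ to the estimate.
   - It deletes $F$ from all remainders counted in $v_i$.
2. Each client sends $v_i+\mathcal N(0,s\sigma^2I)$, and empties the remainders that are still active.
3. The vectors from step 2 are summed over clients. Coordinates below $\sqrt n\,h_s$ are set to zero, and the result is added to the estimate.

## C Proofs

### C.1 Proof of Proposition 4.1

**Convexity.** Any two positive definite matrices are joined by a curve $M(t)=M^{1/2}e^{tH}M^{1/2}$, $0\le t\le1$, with $H$ symmetric. Their distance is $\|H\|_F$. By the semi-parallelogram law [28, Chapter 6], the function

$$t\mapsto\tfrac12\operatorname{dist}(\tau I,M(t))^2=\tfrac12\|\ln(M(t)/\tau)\|_F^2$$

has second derivative at least $\|H\|_F^2$.

Put $u_x=M^{-1/2}x/\|M^{-1/2}x\|$. Then

$$s_x(t):=s_x(M(t))=s_x(M)+\ln(u_x^\top e^{-tH}u_x).$$

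This is a log-sum-exp of linear functions of $t$. Hence $s_x''\ge0$ and $|s_x'|\le\|H\|_F$. Since $\psi'\ge0$, the function $g(t)=\Phi_X(M(t))$ satisfies

$$g''(t)\ge\|H\|_F^2+\eta\sum_x\mathbf 1\{0<s_x(t)<2\}\,s_x'(t)^2\tag{2}$$

almost everywhere, and $g'$ is Lipschitz on $[0,1]$. The sublevel sets of $\Phi_X$ are compact, so a minimizer exists. It is unique by (2).

**Optimality condition.** Let $M$ be the minimizer, and write $s_x=s_x(M)$. Setting $g'(0)=0$ for all $H$ gives

$$\ln(M/\tau)=\eta\sum_x\psi'(s_x)\,u_xu_x^\top.\tag{3}$$

In particular, $M\succeq\tau I$. Multiplying by $M^{1/2}$ on both sides gives

$$M\ln(M/\tau)=\eta\sum_x\psi'(s_x)e^{-s_x}xx^\top.$$

Only terms with $s_x>0$ contribute, and $\|x\|\le1$. Therefore

$$\operatorname{tr}\big(M\ln(M/\tau)\big)\le\eta\sum_x\psi'(s_x)=\operatorname{tr}\ln(M/\tau).\tag{4}$$

If $\lambda$ is the largest eigenvalue of $M$, then (4) gives $\lambda\ln(\lambda/\tau)\le d\ln(\lambda/\tau)$. So $\lambda=\tau$ or $\lambda\le d$. In both cases,

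$$0\preceq\ln(M/\tau)\preceq\ln(d/\tau)\,I.\tag{5}$$

**Part (i).** Let $A$ be feasible in the definition of $\gamma(X)$, with singular values $a_j$. At the matrix $\tau I+AA^\top$, every $s_x$ is nonpositive. Since $\ln(1+t)\le\sqrt t$,

$$V\le\frac12\sum_j\ln^2(1+a_j^2/\tau)\le\frac{\|A\|_F^2}{2\tau}.$$

Next, $1-\omega\le\psi$ everywhere. Thus $\|W-\sum_xx\|\le\sum_x\psi(s_x)\le V/\eta$.

Finally, $t-\tau\le t\ln(t/\tau)$ for $t>0$. By (4) and Cauchy–Schwarz,

$$\operatorname{tr}M\le\tau d+\operatorname{tr}\ln(M/\tau)\le\tau d+\sqrt{2dV}.$$

**Part (ii).** Let $z\ne0$ be the added vector. Clearly $V'\ge V$. Evaluating the new objective at $M\succeq\tau I$ gives

$$V'-V\le\eta\psi(s_z(M))\le2\eta\ln(1/\tau).$$

Let $M(t)$ join $M$ to $M'$, and put $D=\|H\|_F$. Optimality of $M$ gives $g'(0)=0$. Optimality of $M'$ gives

$$g'(1)=-\eta\psi'(s_z(1))\,s_z'(1)\le2\eta D.$$

Integrating (2), we obtain

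$$D^2+\eta\sum_{x\in X}\int_0^1\mathbf 1\{0<s_x(t)<2\}\,s_x'(t)^2\,dt\le2\eta D.$$

Hence $D\le2\eta\le1/2$, and the sum of integrals is at most $(2\eta D-D^2)/\eta\le\eta$.

Let $\Delta_x=\omega(s_x(1))-\omega(s_x(0))$. The function $\omega$ has slope $-1$ on $(1,2)$ and is constant on either side. By Cauchy–Schwarz,

$$\sum_{x\in X}\Delta_x^2\le\eta.\tag{6}$$

If $\Delta_x\ne0$, then $s_x(t)\in(1,2)$ for some $t$, so $s_x(0)\in(1/2,5/2)$. For such $x$,

$$M^{-1/2}xx^\top M^{-1/2}=e^{s_x(0)}u_xu_x^\top\preceq25\,\psi'(s_x(0))\,u_xu_x^\top.$$

By (3) and (5), the matrix with columns $M^{-1/2}x$, taken over these $x$, has squared operator norm at most $25\ln(d/\tau)/\eta$. Together with (6), this gives

$$\Big\|M^{-1/2}\sum_{x\in X}\Delta_xx\Big\|\le5\sqrt{\ln(d/\tau)}.$$

The vector $z$ contributes to $W'$ only if $s_z(1)<2$. In that case $\|M^{-1/2}z\|\le e^{5/4}<4$. Adding the two contributions completes the proof. ∎

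### C.2 Proof of Theorem 4.2

We use a standard comparison of Gaussians.

**Lemma C.1.** *Suppose $\operatorname{dist}(\Sigma,\Sigma')\le D\le1/2$ and $\|\Sigma^{-1/2}(\mu'-\mu)\|\le\nu\le1$. For every $\ell\ge1$, the laws $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$ satisfy the privacy inequality in both directions, with parameters $(C(D\ell+\nu\sqrt\ell),e^{-\ell})$.*

*Proof.* After an affine change of variables, the laws are $\mathcal N(0,I)$ and $\mathcal N(v,\operatorname{diag}(e^{h_j}))$, with $\|v\|\le\nu$ and $\|h\|\le D$. Their log-likelihood ratio at $z$ is

$$\frac12\sum_j(e^{-h_j}-1)(z_j^2-1)-\sum_je^{-h_j}v_jz_j+\frac12\sum_j\big(h_j+e^{-h_j}-1+e^{-h_j}v_j^2\big).$$

The last sum is $O(D^2+\nu^2)$. Under the first law, Bernstein's inequality bounds the first term by $CD\ell$. The Gaussian tail bound controls the second by $C\nu\sqrt\ell$. Each bound fails with probability at most $e^{-\ell}/2$. This proves one direction. The other is identical, since $\|\Sigma'^{-1/2}(\mu'-\mu)\|\le e^{1/4}\nu$. ∎

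**Privacy.** A change of one record affects only one client. By Proposition 4.1(ii), each $Q_\tau$ changes by at most $2\eta(J+1)\sqrt n$. Step 3 is therefore an $(\epsilon/2,0)$-private exponential mechanism [29].

Every candidate satisfies $\tau\ge d^{-1/3}$, so $4+5\sqrt{\ln(d/\tau)}\le10\sqrt\Lambda$. For fixed $\tau$, apply Lemma C.1 to step 4 with $D=2\eta$, $\nu=10\eta\sqrt\Lambda$ and $\ell=\Lambda$. That step is $(C\eta\Lambda,\delta)$-private, and $C\eta\Lambda\le\epsilon/2$ for small $c_0$. Composition proves the privacy claim.

**Selection of the floor.** Let $Q$ be the selected score, and $Q^*=\min_\tau Q_\tau$. The selection probabilities give

$$\Pr\Big(Q>Q^*+\frac{8\eta(J+1)\sqrt n}\epsilon\big(\ln(J+1)+t\big)\Big)\le e^{-t}.$$

Hence $(\mathbb EQ^2)^{1/2}\le Q^*+C\sqrt n(J+1)^2$.

If $n\le d$, every candidate has $\tau\ge(n/d)^{1/3}$, so $Q^*\ge\sqrt n(d/n)^{1/3}\ge\sqrt n\,2^J$. If $n>d$, there is only one candidate. In both cases, $\mathbb EQ^2\le C(Q^*)^2$.

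For $\tau=1$, the matrix $I$ has objective zero. Thus $Q^*\le\sqrt d$.

For client $i$, put $r_i=\max\{1,\gamma(X_i)^2\}$ and $\tau^*=(nr_i^2/d)^{1/3}$. If $\tau^*\le1$, some candidate is within a factor two of $\tau^*$. Proposition 4.1(i) then gives

$$Q^*\le\frac{\sqrt n\,r_i}{\tau^*}+\sqrt{2\tau^*d}\le3n^{1/6}(dr_i)^{1/3}.$$

If $\tau^*>1$, the same bound follows from $Q^*\le\sqrt d\le\sqrt{\tau^*d}$. The selected score $Q_i$ of client $i$ therefore satisfies

$$\mathbb EQ_i^2\le C\min\{d,\;n^{1/3}(dr_i)^{2/3}\}.\tag{7}$$

**Error.** Condition on the selected floors. By Proposition 4.1(i), the bias of client $i$ has norm at most $Q_i/(\eta\sqrt n)$.

We also have $V\le Q_i$ and $Q_i^2\ge\tau d\ge d^{2/3}$. Consequently,

$$\operatorname{tr}M\le\tau d+\sqrt{2dV}\le3Q_i^2.$$

The noises are independent and centered. The conditional mean squared error is thus at most

$$\frac{(\sum_iQ_i)^2}{n\eta^2}+\frac{3\sum_iQ_i^2}{\eta^2}\le\frac4{\eta^2}\sum_iQ_i^2.$$

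By concavity, $\sum_ir_i^{2/3}\le n(2r)^{2/3}$. Taking expectations and using (7) bounds the mean squared error by $CR_{\rm full}^2/\eta^2$. ∎

### C.3 Proof of Theorem 4.3

Let $q$ be the density proportional to $(1-z^2)^5$ on $[-1,1]$ and zero elsewhere. It is symmetric and continuously differentiable. Its score $q'/q$ has a finite fourth moment.

Put $b=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. A *block* consists of $b$ identical records. Replacing a block takes $2b$ additions and removals. By group privacy, the two transcripts satisfy the privacy inequality with parameters

$$(2,\delta'),\qquad\delta'=(e^2-1)\delta/\epsilon\le7/d^2.\tag{8}$$

**Lemma C.2.** *Let $m\le d$, and let $\theta\in\mathbb R^m$ have independent coordinates with $\theta_j/a\sim q$. Given $\theta$, each client independently draws $k$ independent samples from a density or mass function $p_\theta$ that is continuously differentiable in $\theta$. A fixed map turns each sample into a block. Suppose that the score $\zeta=\nabla_\theta\ln p_\theta$ satisfies*

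$$\mathbb E_\theta\zeta=0,\qquad\mathbb E_\theta\zeta\zeta^\top\preceq KI,\qquad\mathbb E_\theta\|\zeta\|^4\le(mK)^2.$$

*If the protocol satisfies (8), every estimator $\hat\theta(\Pi)$ obeys*

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{c\,m^2}{m/a^2+nk^2K}.$$

*Proof.* Assume the risk is finite. Let $\zeta_0$ be the score of the prior, so $\mathbb E\|\zeta_0\|^2\le Cm/a^2$. Let $G_i$ be the sum of the $k$ scores of client $i$, and put $U_i=\mathbb E[G_i\mid\Pi,\theta]$. Integration by parts in $\theta$ gives

$$m=\mathbb E\Big\langle\hat\theta-\theta,\ \zeta_0+\sum_iG_i\Big\rangle=\mathbb E\Big\langle\hat\theta-\theta,\ \zeta_0+\sum_iU_i\Big\rangle.$$

Given $\theta$, the clients' samples and private randomness are independent across clients. Given the past transcript, a message depends on only one client, so conditioning on it preserves this independence. Thus the $G_i$ are independent given $(\Pi,\theta)$. For $i\ne j$, it follows that

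$$\mathbb E\langle U_i,U_j\rangle=\mathbb E\langle G_i,G_j\rangle=0.$$

Also, $\mathbb E\langle\zeta_0,U_i\rangle=0$. By Cauchy–Schwarz,

$$m^2\le\mathbb E\|\hat\theta-\theta\|^2\Big(Cm/a^2+\sum_i\mathbb E\|U_i\|^2\Big).\tag{9}$$

Fix $\theta$ and $i$. Write $U_i=U(\Pi)$ and $u=\mathbb E_\theta\|U\|^2$. For one sample of this client, with score $\zeta$, let

$$Z=\langle U(\Pi),\zeta\rangle,\qquad Z'=\langle U(\Pi'),\zeta\rangle.$$

Here $\Pi'$ is generated after replacing that sample by an independent copy. It is independent of $\zeta$ and has the same law as $\Pi$. Hence $\mathbb E_\theta|Z'|\le\sqrt{Ku}$.

Expanding the fourth power gives $\mathbb E_\theta\|G_i\|^4\le3k^2(mK)^2$. By Jensen and Cauchy–Schwarz, $\mathbb E_\theta Z^2\le2k(mK)^2$.

Applying (8) conditionally on all samples gives $\Pr_\theta(Z>t)\le e^2\Pr_\theta(Z'>t)+\delta'$. Integrate up to $t_0=m^2K\sqrt k$, and use Chebyshev's inequality beyond $t_0$:

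$$\mathbb E_\theta Z\le e^2\sqrt{Ku}+\delta't_0+\frac{\mathbb E_\theta Z^2}{t_0}\le e^2\sqrt{Ku}+9K\sqrt k.$$

Since $u=\mathbb E_\theta\langle U,G_i\rangle$, summing over the $k$ samples yields

$$u\le e^2k\sqrt{Ku}+9Kk^{3/2}.$$

Thus $u\le Ck^2K$. Substituting into (9) proves the lemma. ∎

**The hard input.** Set

$$k=\lceil(dr/n)^{1/3}\rceil,\qquad\sigma^2=\min\{1,r/k\},\qquad a^2=\frac{d\sigma^2}{nk^2}\le1.$$

Take $m=d$. Each sample is $y=\theta+\sigma z$, where the coordinates of $z$ are independent with density $q$. Its block consists of copies of $y/(2\sqrt d)$, which lies in the unit ball. A client holds $kb\le d/\epsilon$ records.

For a client with noise vectors $z_1,\dots,z_k$, let

$$A=\frac1{\sqrt{2d}}\,[\theta,\sigma z_1,\dots,\sigma z_k].$$

Its $l$-th distinct record is $A(e_0+e_l)/\sqrt2$, and $\|A\|_F^2\le(1+k\sigma^2)/2\le r$. So the input always belongs to $\mathcal F(r)$.

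Lemma C.2 applies with $K=C/\sigma^2$, and gives

$$(\mathbb E\|\hat\theta-\theta\|^2)^{1/2}\ge\frac{c_1d\sigma}{k\sqrt n}.$$

Choose $\hat\theta=2\sqrt d\,\hat S/(bnk)$. Then

$$\hat\theta-\theta=\frac{2\sqrt d}{bnk}(\hat S-S)+\sigma\bar z,$$

where $\bar z$ averages all $nk$ noise vectors and $\mathbb E\|\bar z\|^2\le d/(nk)$. The triangle inequality gives

$$(\mathbb E\|\hat S-S\|^2)^{1/2}\ge\frac{b\sigma\sqrt n}2\big(c_1\sqrt d-\sqrt k\big).$$

Since $k\le2d^{2/3}$, this is at least $c\sigma\sqrt{nd}/\epsilon$ for $d\ge d_0$.

If $\sigma=1$, we are done. Otherwise $k\ge2$, so $k\le2(dr/n)^{1/3}$ and

$$\sigma\sqrt{nd}=\sqrt{ndr/k}\ge(n^2dr)^{1/3}/\sqrt2.$$

Some input has at least the average mean squared error, which proves the theorem. ∎

### C.4 Proof of Proposition 4.4

Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Give each client $B=\lfloor\sqrt{d/(4n\rho)}\rfloor\ge1$ copies of $\theta$. This input belongs to $\mathcal F(1)$.

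Let $P_\theta$ be the law of its transcript. Let $P_\theta^{(i)}$ be the law when client $i$'s data are removed, and $P_\emptyset$ the law when all data are removed. Apply the chain rule for relative entropy, and group its terms by speaker:

$$\mathrm{KL}(P_\theta\|P_\emptyset)=\sum_i\mathrm{KL}(P_\theta\|P_\theta^{(i)})\le nB^2\rho\le d/4.$$

The first inequality holds because $\rho$-zCDP implies $B^2\rho$-zCDP for groups of $B$ records [27]. Hence the mutual information satisfies $I(\theta;\Pi)\le d/4$.

By Pinsker's inequality and the independence of the coordinates,

$$\mathbb E\|\mathbb E[\theta\mid\Pi]\|^2\le\frac2d\sum_jI(\theta_j;\Pi)\le\frac2dI(\theta;\Pi)\le\frac12.$$

Every estimator of $\theta$ therefore has mean squared error at least $1/2$. Since $S=nB\theta$, we get $\mathbb E\|\hat S-S\|^2\ge n^2B^2/2\ge nd/(32\rho)$. ∎

### C.5 Proof of Theorem 4.5

**Privacy.** Suppose that all noisy vectors are published. A remainder is determined by its own record and the earlier noisy vectors. Each query in phase $s$ thus has Euclidean sensitivity at most $\sqrt s$, and is $1/(2\sigma^2)$-zCDP. Each client makes $O(L^3)$ queries. Since zCDP parameters add under adaptive composition [27], the protocol is $\rho$-zCDP for large $C_1$.

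**Error.** Rounding changes $S$ by at most $nN\sqrt d\,2^{-L}\le1$.

Fix a sign and a digit $p$. After phase $s$, all remainders have size at most $s/2$. Every element of every set is therefore accounted for exactly once, either in step 1 or in step 2. It suffices to bound the error of each phase.

The scaled digit vector of a record $x$ is bounded by $|x|$ in every coordinate. So client $i$ has numbers $a_j\ge0$ such that

$$\sum_ja_j^2=\Gamma_i:=4^p\gamma_{\rm diag}(X_i)^2,\qquad\sum_{j\in R}a_j^{-2}\le1\quad\text{for every remainder }R.$$

An active remainder has more than $s/2$ elements. At most $s/4$ of them have $a_j^2\le s/4$. Thus at least half of its elements lie in $\{j:a_j^2>s/4\}$, a set of size at most $4\Gamma_i/s$. At all times, therefore,

$$\|v_i\|_1\le\frac{8\Gamma_i}s\|v_i\|_\infty.\tag{10}$$

Let $\mathcal G$ be the event that both of the following hold in all phases:

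- every noise coordinate used to select $F$ has magnitude at most $h_s/2$;
- every summed noise coordinate in step 3 has magnitude at most $\sqrt n\,h_s/2$.

There are $O(ndL^3)$ such coordinates. For large $C_2$, we have $\Pr(\mathcal G^c)\le2^{-10L}$.

Within a phase, the coordinates of $v_i$ only decrease. On $\mathcal G$, after the round with threshold $t$, they are at most $3t/2$. Before that round they are at most $3t$; for the first round this follows from $N\le2^L$. Every coordinate in $F$ has true value at least $t/2$. By (10), on $\mathcal G$,

$$|F|\le48\Gamma_i/s\quad\text{in each round},\qquad\|v_i\|_1\le12\Gamma_ih_s/s\quad\text{in step 2}.$$

The noises added to the estimate in step 1 are centered, mutually independent, and independent of all sets $F$. Their total second moment in one phase is at most

$$(L+1)\sum_is\sigma^2\big(48\Gamma_i/s+d\Pr(\mathcal G^c)\big)\le CL\sigma^2\Big(n+\sum_i\Gamma_i\Big).$$

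For step 3, write $v=\sum_iv_i$ and $\lambda=\sqrt n\,h_s$. On $\mathcal G$, a retained coordinate has true value at least $\lambda/2$ and error at most $\lambda/2$. A discarded coordinate has true value at most $3\lambda/2$. So the squared error is at most

$$\tfrac32\lambda\|v\|_1\le CL\sigma^2\sqrt n\sum_i\Gamma_i.$$

In all cases, the error of step 3 is at most $\|v\|$ plus the norm of the noise. Its fourth moment is $O(2^{4L}\sigma^4)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(\sigma^2)$ to its second moment.

After multiplication by $2^{-p}$, each phase thus has error at most $C\sigma\sqrt L\,n^{3/4}\sqrt r$. There are $O(L^2)$ combinations of sign, digit and phase. The triangle inequality proves (i).

**Lower bound.** Let $m_0$ be a large absolute integer, and assume $d\ge d_0\ge m_0$. Set

$$k=\lfloor\min\{r,d/m_0\}\rfloor\ge r/(2m_0).$$

Each client will hold at most $k$ blocks of signed coordinate vectors. Such inputs belong to $\mathcal D(r)$.

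Suppose first that $n\ge m_0^2$. Set

$$m=\lfloor\min\{d,k\sqrt n\}\rfloor\ge m_0k,\qquad a=\frac m{2k\sqrt n}\le\frac12.$$

Let a sample equal $\pm e_j$ with probability $(1\pm\theta_j)/(2m)$, for $j\le m$. Its mean is $\theta/m$. Its score has norm at most $2$ and covariance at most $\frac4{3m}I$. Lemma C.2 applies with $K=4/m$, and gives

$$(\mathbb E\|\hat\theta-\theta\|^2)^{1/2}\ge\frac{c_2m^{3/2}}{k\sqrt n}.$$

Take $\hat\theta$ to be the first $m$ coordinates of $m\hat S/(bnk)$. The sampling error contributes at most $m/\sqrt{nk}$. Therefore

$$(\mathbb E\|\hat S-S\|^2)^{1/2}\ge b\sqrt n\big(c_2\sqrt m-\sqrt k\big)\ge\frac{c_2}2b\sqrt{nm},$$

provided that $m_0\ge4/c_2^2$. This is at least $cR_{\rm diag}/\epsilon$.

If $n<m_0^2$, give one client the blocks $\pm e_1,\dots,\pm e_k$, with independent uniform signs. By (8), any guess of a given sign is wrong with probability at least $(1-\delta')/(1+e^2)$. The error is therefore at least $cb\sqrt k$. Since $n$ is bounded, this is again at least $cR_{\rm diag}/\epsilon$. ∎

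### C.6 Proof of Corollary 4.6

All messages are functions of the route and the outputs of Algorithm 1. By advanced composition [29], $T$ adaptive $(\epsilon_0,\delta_0)$-private rounds are private with parameters

$$\Big(\epsilon_0\sqrt{2T\ln(2/\delta)}+T\epsilon_0(e^{\epsilon_0}-1),\ T\delta_0+\delta/2\Big).$$

For the choices in Algorithm 2, these are at most $(\epsilon,\delta)$.

Write $w_{t+1}=w_t-\beta^{-1}(\nabla\mathcal L(w_t)+e_t)$. Theorem 4.2, applied conditionally on $w_t$, gives $\mathbb E\|e_t\|^2\le\mathcal E$. Smoothness gives

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|\nabla\mathcal L(w_t)\|^2}{2\beta}+\frac{\|e_t\|^2}{2\beta}.$$

Taking expectations and summing over $t$ proves the first bound. For the second, substitute $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\min\mathcal L)$ and unroll the recursion. ∎
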